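# Compressive Classification of a Mixture of Gaussians: Analysis and Designs from One Rank Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the low-noise characterization of two-class compressive classification due to Reboredo, Renna, Calderbank and Rodrigues. That result determines the diversity-order and measurement gain of the Bhattacharyya bound, and the measurements that maximize the diversity-order under a budget. The original proof of optimality uses a generalized eigenvalue decomposition, an integer program and Gram matrix computations. We replace all three by one consequence of the rank–nullity theorem, which yields both the converse and the optimal design. Nonzero means are covered by the same identity, applied to a rank-one matrix. The proof is self-contained and allows arbitrary covariance matrices.

## I. Introduction

### A. The Compressive Classification Problem

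A signal is drawn from one of two Gaussian classes, whose covariance matrices may be singular, and is observed through a few noisy linear measurements. How quickly does the classification error vanish with the noise, and which measurements make it vanish fastest?

Reboredo, Renna, Calderbank and Rodrigues [1] answer these questions for the Bhattacharyya bound on the error. Their characterization has five parts, Theorems 1–5, and its centerpiece is the design theorem, Theorem 4. It says that for zero-mean classes the best decay exponent achievable with $M$ measurements is $\frac14\min(M,NO_{Dim})$, where $NO_{Dim}$ counts the dimensions that the two class subspaces do not share. We prove all five parts, with the same numbering.

### B. Prior Work on the Low-Noise Characterization

Early forms of the expansions and designs appeared in [2] and [3]. The later article [4] presents the expansion and the two-class design for zero-mean classes of equal rank in general position. Huang, Qiu and Calderbank [5] express the measurement gain through principal angles, and Renna *et al.* [6] extend the expansion to side information. The proofs in [1] are the simplest that we know for the general statements, and they are our point of comparison.

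Our ingredients are classical. Lemma 1 is a positive semidefinite form of the rank formula for partitioned matrices [8]. The Gaussian Bhattacharyya integral is standard [9], and we evaluate it as a product of Gaussians, as in [10]. The idea of adding the outer product of the mean difference to the covariances and comparing ranks appears in [7]. The measurement designs are those of [1].

### C. A Characterization by the Row Space

Let $\mathcal W$ be the span of the measurement vectors, and let $\mathcal Z_i$ be the null space of the covariance $\mathbf\Sigma_i$ of class $i$. The key observation is that the diversity-order $d$ satisfies

$$4d=\dim \mathbf\Sigma_2(\mathcal W\cap\mathcal Z_1)+\dim \mathbf\Sigma_1(\mathcal W\cap\mathcal Z_2).$$

In [1], $4d$ is a signed sum of three ranks, all of which have to be controlled. The expression above has no subtraction and is monotone in $\mathcal W$. Enlarging $\mathcal W$ to the whole space gives an upper bound, and exhibiting vectors in $\mathcal W$ gives a lower bound.

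### D. Contributions of the Article

The following table lists the simplifications.

| Step | Argument in [1] | Argument here |
|---|---|---|
| $4d\le NO_{Dim}$ | Simultaneous diagonalization of two possibly singular matrices, then index counting | $\mathcal W\subseteq\mathbb R^N$ |
| $4d\le M$, with the equality case | Integer program, linear relaxation, branch and bound | Subadditivity of rank |
| Optimality of the design | Three ranks computed from Gram matrices, in each of two budget regimes | One injectivity check for all budgets |
| Nonzero means | Eigenvector expansion in three cases, and a separate design argument | The lemmas already used for zero means |

The passage from the Bhattacharyya formula to Theorems 1 and 2 is already brief in [1]. We only normalize it differently and claim no novelty for that step. One clause of [1, Theorem 5] is false as printed, and we replace it by a necessary and sufficient condition.

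### E. Structure of the Article

Section II describes the model and two lemmas. Section III treats random measurements, Section IV treats designed measurements, and Section V concludes. All proofs are in the Appendices, and none relies on a result of [1].

### F. Notation

Matrices and vectors are real and written in boldface. For a subspace $\mathcal U$, the symbol $\mathbf S\,\mathcal U$ denotes its image under $\mathbf S$. The pseudo-determinant $\operatorname{pdet}$ is the product of the nonzero eigenvalues, with $\operatorname{pdet}(\mathbf 0)=1$. All asymptotic statements refer to $\sigma^2\to0$ with the other parameters fixed.

## II. The Compressive Classification Problem

The observation is

$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf n,\tag{1}$$

where $\mathbf\Phi\in\mathbb R^{m\times N}$ and $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is independent of the source. Class $i\in\{1,2\}$ has probability $P_i>0$, and under it $\mathbf x\sim\mathcal N(\boldsymbol\mu_i,\mathbf\Sigma_i)$. We call $\mathbf\Phi$ *random* if it has $m=M\ge1$ rows and i.i.d. zero-mean Gaussian entries of positive variance.

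Let $p_i$ be the density of $\mathbf y$ under class $i$. The error probability $\int\min(P_1p_1,P_2p_2)$ of the optimal classifier is at most

$$P_{err}^{UB}=\sqrt{P_1P_2}\int\sqrt{p_1p_2}.\tag{2}$$

The diversity-order and, when $0<d<\infty$, the measurement gain are

$$d=\lim_{\sigma^2\to0}\frac{\log P_{err}^{UB}}{\log\sigma^2},\qquad g_m=\lim_{\sigma^2\to0}\sigma^2\,(P_{err}^{UB})^{-1/d}.\tag{3}$$

Put $\boldsymbol\mu=\boldsymbol\mu_1-\boldsymbol\mu_2$, $\mathbf\Sigma_{12}=\mathbf\Sigma_1+\mathbf\Sigma_2$ and $\mathbf\Sigma_+=\mathbf\Sigma_{12}+\boldsymbol\mu\boldsymbol\mu^T$. For $\alpha\in\{1,2,12,+\}$, define

$$r_\alpha=\operatorname{rank}(\mathbf\Phi\mathbf\Sigma_\alpha\mathbf\Phi^T),\quad v_\alpha=\operatorname{pdet}(\mathbf\Phi\mathbf\Sigma_\alpha\mathbf\Phi^T),\quad r_{\mathbf\Sigma_\alpha}=\operatorname{rank}\mathbf\Sigma_\alpha,\quad \mathcal Z_\alpha=\operatorname{Null}\mathbf\Sigma_\alpha .$$

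Let $\mathcal W=\operatorname{im}\mathbf\Phi^T$ and $NO_{Dim}=2r_{\mathbf\Sigma_{12}}-r_{\mathbf\Sigma_1}-r_{\mathbf\Sigma_2}$. The first lemma accounts for every difference of ranks in the paper.

**Lemma 1.** *If $\mathbf S$ and $\mathbf T$ are positive semidefinite $N\times N$ matrices, then*

$$\operatorname{rank}\big(\mathbf\Phi(\mathbf S+\mathbf T)\mathbf\Phi^T\big)-\operatorname{rank}\big(\mathbf\Phi\mathbf S\mathbf\Phi^T\big)=\dim\mathbf T(\mathcal W\cap\operatorname{Null}\mathbf S).\tag{4}$$

The second lemma writes (2) in terms of

$$F_\alpha(t)=\det(\mathbf I+t\,\mathbf\Phi\mathbf\Sigma_\alpha\mathbf\Phi^T).$$

This is the product of $1+t\lambda$ over the eigenvalues $\lambda$ of $\mathbf\Phi\mathbf\Sigma_\alpha\mathbf\Phi^T$, so it is a polynomial with leading term $v_\alpha t^{r_\alpha}$.

**Lemma 2.** *With $t=1/\sigma^2$,*

$$P_{err}^{UB}=\sqrt{P_1P_2}\;\frac{\big(F_1(t)F_2(t)\big)^{1/4}}{F_{12}(t/2)^{1/2}}\;e^{-Q/4},\tag{5}$$

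*where*

$$Q=(\mathbf\Phi\boldsymbol\mu)^T(\mathbf\Phi\mathbf\Sigma_{12}\mathbf\Phi^T+2\sigma^2\mathbf I)^{-1}\mathbf\Phi\boldsymbol\mu=\frac{F_+(t/2)}{F_{12}(t/2)}-1.\tag{6}$$

*Proof of Lemmas 1 and 2:* See Appendix A.

## III. Two-Class Classification with Random Measurements at Low Noise

### A. Zero-Mean Classes

We begin with the expansion in terms of the measured subspaces. It holds for every $\mathbf\Phi$.

**Theorem 1.** *Let $\boldsymbol\mu_1=\boldsymbol\mu_2=\mathbf 0$. Then $P_{err}^{UB}=c\,\sigma^{2d}(1+O(\sigma^2))$, where*

$$d=\frac{2r_{12}-r_1-r_2}{4}\ge0,\qquad c=2^{r_{12}/2}\sqrt{P_1P_2}\left(\frac{v_{12}}{\sqrt{v_1v_2}}\right)^{-1/2}.\tag{7}$$

- *If $r_1+r_2=2r_{12}$, the bound tends to the error floor $c>0$.*
- *Otherwise $P_{err}^{UB}=(g_m/\sigma^2)^{-d}+o(\sigma^{2d})$, with $g_m=c^{-1/d}$.*

*Proof:* See Appendix B.

For random measurements, the exponent depends only on $M$ and the ranks of the source.

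**Theorem 2.** *Let $\boldsymbol\mu_1=\boldsymbol\mu_2=\mathbf 0$, let $\mathbf\Phi$ be random, and label the classes so that $r_{\mathbf\Sigma_1}\le r_{\mathbf\Sigma_2}$. With probability one:*

- *If $r_{\mathbf\Sigma_1}+r_{\mathbf\Sigma_2}=2r_{\mathbf\Sigma_{12}}$ or $M\le r_{\mathbf\Sigma_1}$, the bound has an error floor.*
- *Otherwise the second case of Theorem 1 holds, with $r_{12}=\min(M,r_{\mathbf\Sigma_{12}})$ in the measurement gain and*

$$4d=\begin{cases}M-r_{\mathbf\Sigma_1},& r_{\mathbf\Sigma_1}<M\le r_{\mathbf\Sigma_2},\\ 2M-r_{\mathbf\Sigma_1}-r_{\mathbf\Sigma_2},& r_{\mathbf\Sigma_2}<M<r_{\mathbf\Sigma_{12}},\\ NO_{Dim},& r_{\mathbf\Sigma_{12}}\le M.\end{cases}\tag{8}$$

*Proof:* See Appendix C.

### B. Nonzero-Mean Classes

The means affect the bound only through the ratio of polynomials in (6).

**Theorem 3.** *Let the means and $\mathbf\Phi$ be arbitrary, and let $c$, $d$, $g_m$ be the constants of Theorem 1.*

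- *If $\mathbf\Phi\boldsymbol\mu\notin\operatorname{im}(\mathbf\Phi\mathbf\Sigma_{12}\mathbf\Phi^T)$, the bound decays exponentially in $1/\sigma^2$:*
$$\sigma^2\log P_{err}^{UB}\to-\frac{v_+}{8v_{12}}<0 .$$
- *Otherwise $Q\to q=v_+/v_{12}-1$ and $P_{err}^{UB}=c\,e^{-q/4}\sigma^{2d}(1+O(\sigma^2))$. For $d=0$ this is an error floor. For $d>0$,*
$$P_{err}^{UB}=\left(\frac{a\,g_m}{\sigma^2}\right)^{-d}+o(\sigma^{2d}),\qquad a=e^{q/(4d)}.$$
*Here $a=1$ if $\mathbf\Phi\boldsymbol\mu=\mathbf 0$, and $a>1$ otherwise. For random $\mathbf\Phi$, with probability one $\mathbf\Phi\boldsymbol\mu=\mathbf 0$ only if $\boldsymbol\mu_1=\boldsymbol\mu_2$.*

*Proof:* See Appendix D.

The multiple-class bound of [1] is a finite sum of positive multiples of two-class bounds. Its expansion follows by adding the expansions above, and its diversity-order is the smallest pairwise one.

## IV. Measurement Design at Low Noise

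We now maximize the diversity-order over all $\mathbf\Phi$ with $\operatorname{rank}\mathbf\Phi\le M$.

### A. Zero-Mean Classes

Fix a basis of $\mathcal Z_{12}=\mathcal Z_1\cap\mathcal Z_2$. Extend it to a basis of $\mathcal Z_1$ by vectors $\mathbf v_1,\dots,\mathbf v_{n_1}$, and to a basis of $\mathcal Z_2$ by vectors $\mathbf w_1,\dots,\mathbf w_{n_2}$. Then $n_i=r_{\mathbf\Sigma_{12}}-r_{\mathbf\Sigma_i}$, so the matrix

$$\mathbf\Phi_0=[\mathbf v_1,\dots,\mathbf v_{n_1},\mathbf w_1,\dots,\mathbf w_{n_2}]^T\tag{9}$$

has $NO_{Dim}$ rows. The bases may be orthonormal, as in [1], but need not be. An empty selection of rows is read as $\mathbf\Phi=\mathbf 0$.

**Theorem 4.** *Let $\boldsymbol\mu_1=\boldsymbol\mu_2=\mathbf 0$. The largest diversity-order subject to $\operatorname{rank}\mathbf\Phi\le M$ is*

$$d_{max}=\tfrac14\min(M,NO_{Dim}),$$

*and any $\min(M,NO_{Dim})$ rows of $\mathbf\Phi_0$ attain it. For a matrix within the budget:*

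- *If $M\ge NO_{Dim}$, it is optimal if and only if $2r_{12}-r_1-r_2=NO_{Dim}$.*
- *If $M<NO_{Dim}$, it is optimal if and only if $r_1+r_2=r_{12}=M$.*

*Proof:* See Appendix E.

Geometrically, each row of (9) sees only noise under one class and sees signal under the other. Each such row adds $1/4$ to the diversity-order.

### B. Nonzero-Mean Classes

With distinct means, a direction in which neither class varies can also be useful.

**Theorem 5.** *A matrix $\mathbf\Phi$ has infinite diversity-order if and only if its row space contains a vector $\boldsymbol\phi\in\mathcal Z_{12}$ with $\boldsymbol\phi^T\boldsymbol\mu\ne0$.*

- *If $\boldsymbol\mu\notin\operatorname{im}\mathbf\Sigma_{12}$, such vectors exist, and each gives $d=\infty$ with the single measurement $\mathbf\Phi=[\boldsymbol\phi^T]$.*
- *If $\boldsymbol\mu\in\operatorname{im}\mathbf\Sigma_{12}$, the maximum diversity-order and the optimal matrices are those of Theorem 4.*

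*Proof:* See Appendix F.

The statement in [1] allows any $\boldsymbol\phi\in\mathcal Z_{12}$, but the condition $\boldsymbol\phi^T\boldsymbol\mu\neq0$ is needed. For example, take $\mathbf\Sigma_1=\mathbf\Sigma_2=\operatorname{diag}(1,0,0)$, $\boldsymbol\mu=(0,1,0)^T$ and $\boldsymbol\phi=(0,0,1)^T$. The observation then has the same distribution under both classes.

## V. Concluding Remarks

The low-noise behavior of the Bhattacharyya bound is governed by three rank increments: $r_{12}-r_1$, $r_{12}-r_2$ and $r_+-r_{12}$. Lemma 1 identifies each with the dimension of a subspace that grows with the row space of the measurements. The design problem therefore reduces to inclusions between subspaces, and no joint normal form for the covariances is required.

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* For positive semidefinite $\mathbf S$, we have $\mathbf S\mathbf z=\mathbf 0$ if and only if $\mathbf z^T\mathbf S\mathbf z=0$. Hence

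$$\operatorname{Null}(\mathbf S+\mathbf T)=\operatorname{Null}\mathbf S\cap\operatorname{Null}\mathbf T.\tag{10}$$

For the same reason $\mathbf\Phi\mathbf S\mathbf\Phi^T$ and $\mathbf S\mathbf\Phi^T$ have equal null spaces, so

$$\operatorname{rank}(\mathbf\Phi\mathbf S\mathbf\Phi^T)=\dim\mathbf S\mathcal W=\dim\mathcal W-\dim(\mathcal W\cap\operatorname{Null}\mathbf S).\tag{11}$$

Put $\mathcal U=\mathcal W\cap\operatorname{Null}\mathbf S$. By (10) and (11), the left side of (4) is $\dim\mathcal U-\dim(\mathcal U\cap\operatorname{Null}\mathbf T)=\dim\mathbf T\mathcal U$. ∎

*Lemma 2.* The integral (2) is unchanged when $\mathbf y$ is replaced by $\mathbf y/\sigma$. Class $i$ then has mean $\sqrt t\,\mathbf\Phi\boldsymbol\mu_i$ and covariance $\mathbf C_i=\mathbf I+t\mathbf\Phi\mathbf\Sigma_i\mathbf\Phi^T$. The square root of its density is $(8\pi)^{m/4}F_i(t)^{1/4}$ times the Gaussian density with the same mean and covariance $2\mathbf C_i$.

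The integral of the product of these two densities is the density at $\mathbf 0$ of the difference of independent samples from them. That difference has mean $\sqrt t\,\mathbf\Phi\boldsymbol\mu$ and covariance $4\mathbf C$, where $\mathbf C=\mathbf I+\frac t2\mathbf\Phi\mathbf\Sigma_{12}\mathbf\Phi^T$. Its density at $\mathbf 0$ is $(8\pi)^{-m/2}F_{12}(t/2)^{-1/2}e^{-Q/4}$, which gives (5).

The second equality in (6) is $\det(\mathbf C+\mathbf b\mathbf b^T)=(1+\mathbf b^T\mathbf C^{-1}\mathbf b)\det\mathbf C$ with $\mathbf b=\sqrt{t/2}\,\mathbf\Phi\boldsymbol\mu$. ∎

## Appendix B: Proof of Theorem 1

Here $Q=0$. Substitute $F_\alpha(t)=v_\alpha t^{r_\alpha}(1+O(1/t))$ in (5). Lemma 1 gives $r_{12}\ge r_1,r_2$, so $d\ge0$. ∎

## Appendix C: Proof of Theorem 2

The $M$ columns of $\mathbf\Sigma_\alpha\mathbf\Phi^T$ are independent, nondegenerate Gaussian vectors in $\operatorname{im}\mathbf\Sigma_\alpha$. Almost surely, each avoids the span of the earlier ones until that span fills $\operatorname{im}\mathbf\Sigma_\alpha$. By (11), $r_\alpha=\min(M,r_{\mathbf\Sigma_\alpha})$.

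Thus $r_1\le r_2\le r_{12}$, and $d=0$ exactly when $r_1=r_{12}$. This means $M\le r_{\mathbf\Sigma_1}$ or $r_{\mathbf\Sigma_1}=r_{\mathbf\Sigma_2}=r_{\mathbf\Sigma_{12}}$, which is the first case. Otherwise, substituting the ranks in (7) gives (8). ∎

## Appendix D: Proof of Theorem 3

By (5), the bound is the zero-mean bound multiplied by $e^{-Q/4}$. By (6),

$$1+Q=\frac{v_+}{v_{12}}\,(2\sigma^2)^{-(r_+-r_{12})}\big(1+O(\sigma^2)\big).$$

Taking orthogonal complements in (10) shows that the image of a sum of positive semidefinite matrices is the sum of their images. So $r_+-r_{12}$ equals $1$ if $\mathbf\Phi\boldsymbol\mu\notin\operatorname{im}(\mathbf\Phi\mathbf\Sigma_{12}\mathbf\Phi^T)$, and $0$ otherwise. Both expansions follow.

If $\mathbf\Phi\boldsymbol\mu=\mathbf 0$, then $q=0$. If not, the quadratic form in (6) is positive and increases as $\sigma^2$ decreases, so $q>0$. For random $\mathbf\Phi$ and $\boldsymbol\mu\neq\mathbf 0$, the vector $\mathbf\Phi\boldsymbol\mu$ is a nondegenerate Gaussian, and hence is almost surely nonzero. ∎

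## Appendix E: Proof of Theorem 4

Apply Lemma 1 with $(\mathbf S,\mathbf T)=(\mathbf\Sigma_1,\mathbf\Sigma_2)$ and with $(\mathbf\Sigma_2,\mathbf\Sigma_1)$, and add. By (7),

$$4d=\dim\mathbf\Sigma_2(\mathcal W\cap\mathcal Z_1)+\dim\mathbf\Sigma_1(\mathcal W\cap\mathcal Z_2).\tag{12}$$

*Upper bounds.* The right side of (12) is monotone in $\mathcal W$. It is therefore largest for $\mathbf\Phi=\mathbf I_N$, where (7) gives $4d=NO_{Dim}$. Also, since rank is subadditive,

$$4d=r_{12}-(r_1+r_2-r_{12})\le r_{12}\le M.\tag{13}$$

*Attainment.* Let the rows of $\mathbf\Phi$ be $k_1$ of the $\mathbf v_j$ and $k_2$ of the $\mathbf w_j$, with $k_1+k_2=\min(M,NO_{Dim})$. This respects the budget. The chosen $\mathbf v_j$ span a $k_1$-dimensional subspace $\mathcal V\subseteq\mathcal W\cap\mathcal Z_1$. By construction $\mathcal V\cap\mathcal Z_2=\mathcal V\cap\mathcal Z_{12}=\{\mathbf 0\}$, so $\mathbf\Sigma_2$ is injective on $\mathcal V$. The first term of (12) is thus at least $k_1$. By symmetry the second is at least $k_2$, and so $4d=\min(M,NO_{Dim})$.

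*Equality cases.* For $M\ge NO_{Dim}$, optimality means $4d=NO_{Dim}$, which is the stated condition by (7). For $M<NO_{Dim}$, it means equality throughout (13), that is, $r_1+r_2=r_{12}=M$. ∎

## Appendix F: Proof of Theorem 5

By Appendix D, the diversity-order is infinite if $r_+>r_{12}$, and is given by (7) otherwise. Lemma 1 with $(\mathbf S,\mathbf T)=(\mathbf\Sigma_{12},\boldsymbol\mu\boldsymbol\mu^T)$ gives

$$r_+-r_{12}=\dim\boldsymbol\mu\boldsymbol\mu^T(\mathcal W\cap\mathcal Z_{12}),$$

which is positive exactly when some $\boldsymbol\phi\in\mathcal W\cap\mathcal Z_{12}$ has $\boldsymbol\phi^T\boldsymbol\mu\ne0$.

The space $\mathcal Z_{12}$ contains such a vector if and only if $\boldsymbol\mu\notin\mathcal Z_{12}^\perp=\operatorname{im}\mathbf\Sigma_{12}$. If it contains none, every $\mathbf\Phi$ has its zero-mean diversity-order, and Theorem 4 applies. ∎
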